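# Single-Loop Φ-Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for minimizing Φ-regret solve a fixed-point problem in every round. In this paper, we determine when this inner loop can be removed, by counting evaluations of the $K$ deviation maps. We consider two scenarios. For affine deviations on an arbitrary convex set, one evaluation per round gives regret $O(\sqrt{T\ln K}\log T)$, and $O(\log^2T)$ evaluations per round give the optimal $O(\sqrt{T\ln K})$. Neither bound depends on the dimension. For general deviations, the optimal regret with $q$ evaluations per round is $\Theta(\sqrt{T\ln K}+T^{2/3}(\ln K/q)^{1/3})$ whenever $(8qT)^8\le K\le e^T$. As an application, we minimize linear swap regret in extensive-form games with quadratically many operations per round.

## 1. Introduction

Φ-regret compares a learner with what it would have earned by passing each of its decisions through a map from a class Φ (Greenwald & Jafari, 2003; Stoltz & Lugosi, 2007). It includes external, internal and swap regret, and it underlies the learning of correlated equilibria (Foster & Vohra, 1997; Hart & Mas-Colell, 2000; Blum & Mansour, 2007).

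Most algorithms follow the reduction of Gordon et al. (2008): learn a mixture of the maps, and play a fixed point of that mixture. The reduction has led to efficient algorithms for linear deviations in extensive-form games (Farina & Pipis, 2023; Zhang et al., 2024b) and in general convex games (Daskalakis et al., 2025). With fixed points in expectation, it also covers nonlinear deviations (Zhang et al., 2024a; 2025).

These are double-loop algorithms. The inner loop either solves a linear or convex program, or evaluates the mixture about $\sqrt T$ times. Holding each decision for many rounds brings this down to one evaluation per round, but raises the regret bound to order $T^{2/3}$. Hazan & Kale (2007) showed that a no-regret learner can be used to compute a fixed point. Their argument forces the cost of one fixed point over the whole run, and leaves open whether that cost must be paid in every round. For internal regret on the simplex, the attempt to avoid it goes back to Greenwald et al. (2008).

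In this paper, we consider the following problem. We are given a convex set $\mathcal X$, a point $\mathbf y\in\mathcal X$, and deviations $\phi_1,\dots,\phi_K:\mathcal X\to\mathcal X$ with $K\ge3$. An *evaluation* at $\mathbf x$ returns $\phi_1(\mathbf x),\dots,\phi_K(\mathbf x)$. In each of $T\ge 2$ rounds, the learner makes at most $q$ evaluations and announces a distribution $\mu_t$ on $\mathcal X$ with at most $qT$ atoms. The adversary sees $\mu_t$ and reveals an affine utility $u_t:\mathcal X\to[0,1]$. The regret is

$$R(T)=\max_{k}\sum_{t=1}^T\mathbb E_{\mathbf x\sim\mu_t}\big[u_t(\phi_k(\mathbf x))-u_t(\mathbf x)\big].\tag{1}$$

We seek bounds that hold for every $\mathcal X$. For $\ln K\le T$, constant deviations already force regret $\Omega(\sqrt{T\ln K})$, whatever $q$ is (Cesa-Bianchi & Lugosi, 2006; Orabona & Pál, 2015). Our results are as follows.

| Deviations | Regret with $q$ evaluations per round | Evaluations per round for regret $O(\sqrt{T\ln K})$ |
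|---|---|---|
| Affine | $O\big(\sqrt{T\ln K}\,(1+\log T/\sqrt q)\big)$ | $O(\log^2T)$ |
| General, $(8qT)^8\le K\le e^T$ | $\Theta\big(\sqrt{T\ln K}+T^{2/3}(\ln K/q)^{1/3}\big)$ | $\Theta(\sqrt{T/\ln K})$ |

To our knowledge, the upper bound in the second row was the best dimension-free guarantee available for arbitrary affine deviations as well, and no matching lower bound was known for general deviations.

The affine result rests on two facts. First, when the mixture changes gradually, the fixed-point residual is bounded by the $\ell_2$ norm of the sequence of changes. Second, Hedge can be modified so that its regret contains a negative term for movement at every time scale. This term pays for the residual.

The paper proceeds as follows. Section 2 analyzes the residual, and Section 3 gives the algorithm. Sections 4 and 5 present the regret analysis for affine and general deviations. We discuss related work in Section 6, give the application to games in Section 7, and conclude in Section 8. The longer proofs are in the appendices.

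## 2. Analysis for Varying Mixtures

For $\mathbf p$ in the simplex $\Delta_K$, let $\phi_{\mathbf p}=\sum_kp(k)\phi_k$. Define

$$\operatorname{dist}(\mathbf x,\mathbf x')=\sup_u\,[u(\mathbf x)-u(\mathbf x')],\qquad r(\mathbf p,\mathbf x)=\operatorname{dist}(\phi_{\mathbf p}(\mathbf x),\mathbf x),$$

where $u$ ranges over affine maps $\mathcal X\to[0,1]$. The function $\operatorname{dist}$ is a pseudometric. Every affine $\psi:\mathcal X\to\mathcal X$ is nonexpansive for it, since $u\circ\psi$ is again admissible. We call $r$ the *residual*.

The usual inner loop (Zhang et al., 2024a) sets $\mathbf y_0=\mathbf y$ and $\mathbf y_{i+1}=\phi_{\mathbf p}(\mathbf y_i)$. For arbitrary deviations and any admissible $u$,

$$\frac1n\sum_{i=0}^{n-1}\big[u(\phi_{\mathbf p}(\mathbf y_i))-u(\mathbf y_i)\big]=\frac{u(\mathbf y_n)-u(\mathbf y_0)}n\le\frac1n.\tag{2}$$

For affine deviations, the average of $\mathbf y_0,\dots,\mathbf y_{n-1}$ therefore has residual at most $1/n$. We assume affine deviations until the end of Section 4.

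### 2.1. Bound for the Residual

Let $\angle(\mathbf p,\mathbf p')=\arccos\sum_k\sqrt{p(k)p'(k)}$ be the angle between the unit vectors $\sqrt{\mathbf p}$ and $\sqrt{\mathbf p'}$. The following theorem controls an iteration whose mixture changes at every step.

**Theorem 1** *Let $\mathbf p_0,\dots,\mathbf p_n\in\Delta_K$, $\mathbf z_0\in\mathcal X$, and $\mathbf z_i=\phi_{\mathbf p_i}(\mathbf z_{i-1})$. Then*

$$r(\mathbf p_n,\mathbf z_n)\le r(\mathbf p_0,\mathbf z_0)+\Big(\sum_{i=1}^n\angle(\mathbf p_{i-1},\mathbf p_i)^2\Big)^{1/2}.\tag{3}$$

The proof is in Appendix A. No contraction or mixing assumption is needed. The triangle inequality alone would give the sum of the angles, which does not decrease when a change is divided into smaller steps. The bound (3) does.

### 2.2. Moving Between Two Mixtures

Let $\alpha=\angle(\mathbf p,\mathbf p')$. A *$j$-step move* from $\mathbf p$ to $\mathbf p'$ applies $\phi_{\mathbf p^{(1)}},\dots,\phi_{\mathbf p^{(j)}}$ in this order, where

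$$\sqrt{\mathbf p^{(i)}}=a_i\sqrt{\mathbf p}+b_i\sqrt{\mathbf p'},\qquad a_i=\frac{\sin((1-i/j)\alpha)}{\sin\alpha},\quad b_i=\frac{\sin(i\alpha/j)}{\sin\alpha}.\tag{4}$$

If $\alpha=0$, we take $\mathbf p^{(i)}=\mathbf p$. The move costs $j$ evaluations and follows a great circle in steps of angle $\alpha/j$. Its contribution to the sum in (3) is

$$\alpha^2/j\le \mathrm{KL}(\mathbf p'\|\mathbf p)/j.\tag{5}$$

Indeed, Jensen's inequality gives $\cos\alpha\ge e^{-\mathrm{KL}(\mathbf p'\|\mathbf p)/2}$, and $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi/2]$.

## 3. Single-Loop Hedge

We now describe Single-Loop Hedge (SLH). It has a learning rate $\eta>0$ and an integer parameter $\beta\ge1$. For $t\ge1$, let $2^{h(t)}$ be the largest power of two dividing $t$, and call $t^-=t-2^{h(t)}$ the *parent* of $t$. Set $H=\lceil\log_2T\rceil+1$ and

$$\frac1{\eta_h}=\frac1\eta\Big(1+\frac{h+1}H\Big),\qquad h=-1,0,\dots,H-1.\tag{6}$$

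Let $\mathbf p_0$ be uniform. Using (2) with $n=\lceil\sqrt T\rceil$, compute $\mathbf x_0$ with $r(\mathbf p_0,\mathbf x_0)\le1/\sqrt T$. This takes $n-1\le\sqrt T$ evaluations. In round $t$, SLH plays the single point $\mathbf x_{t-1}$, observes $u_t$, and makes three updates:

$$g_t(k)=u_t(\phi_k(\mathbf x_{t-1})),\tag{7}$$

$$p_t(k)\propto p_{t^-}(k)\exp\Big(\eta_{h(t)}\sum_{s=t^-+1}^tg_s(k)\Big),\tag{8}$$

$$\mathbf x_t=\text{the }\lceil\beta2^{h(t)}/H\rceil\text{-step move from }\mathbf p_{t^-}\text{ to }\mathbf p_t,\text{ applied to }\mathbf x_{t^-}.\tag{9}$$

If all the $\eta_h$ were equal, (8) would be ordinary Hedge. In SLH, longer blocks of past utilities get slightly smaller rates. Only the states at $t$ and its ancestors need to be stored.

The linear constraint $\phi_{\mathbf p_t}(\mathbf x_t)=\mathbf x_t$ need not hold in any round. We therefore track both the regret of the weights and the cumulative violation of this constraint:

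$$R_1(T)=\max_k\sum_{t=1}^T\big[g_t(k)-\langle\mathbf p_{t-1},\mathbf g_t\rangle\big],\qquad R^c(T)=\sum_{t=0}^{T-1}r(\mathbf p_t,\mathbf x_t).$$

Since $\langle\mathbf p_{t-1},\mathbf g_t\rangle=u_t(\phi_{\mathbf p_{t-1}}(\mathbf x_{t-1}))$, we have

$$R(T)\le R_1(T)+R^c(T).\tag{10}$$

## 4. Regret Analysis for Affine Deviations

### 4.1. Average Evaluation Budget

Both terms in (10) are governed by the total movement $V=\sum_{t=1}^T\mathrm{KL}(\mathbf p_t\|\mathbf p_{t^-})$.

**Theorem 2** *For every sequence of utilities, SLH satisfies*

$$R_1(T)\le\frac{2\ln K}\eta+\frac{\eta T}8-\frac V{\eta H},\tag{11}$$

$$R^c(T)\le\sqrt T+\sqrt{HTV/\beta}.\tag{12}$$

The proof is in Appendix B. The adversary can make $V$ large, but $V$ enters the two bounds with opposite signs.

**Theorem 3** *Setting $\eta=4\sqrt{\ln K/(T(1+2H^2/\beta))}$, we have*

$$R(T)\le\sqrt{T\ln K\,(1+2H^2/\beta)}+\sqrt T.$$

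*For every $n\le T$, the updates of the first $n$ rounds use at most $(\beta+2)n$ evaluations.*

*Proof:* We have $\sqrt{HTV/\beta}\le V/(\eta H)+\eta H^2T/(4\beta)$. By (10)–(12),

$$R(T)\le\frac{2\ln K}\eta+\frac{\eta T}8\Big(1+\frac{2H^2}\beta\Big)+\sqrt T,$$

which gives the first claim. Round $t$ uses at most $2+\beta2^{h(t)}/H$ evaluations. Each of the at most $H$ values of $h(t)$ contributes at most $n$ to $\sum_{t\le n}2^{h(t)}$, which gives the second. ∎

### 4.2. Per-Round Evaluation Budget

Some rounds of SLH require long moves. While such a move is being computed, another copy of SLH can play. Appendix C shows that this changes the regret only by a constant factor.

**Theorem 4** *For affine deviations and every integer $q\ge1$, there is a deterministic learner that plays single points, makes at most $q$ evaluations in every round, and has*

$$R(T)=O\Big(\sqrt{T\ln K}\,\Big(1+\frac{\log T}{\sqrt q}\Big)\Big).$$

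The constant is absolute. The learner needs no projection, linear optimization or membership oracle for $\mathcal X$. In dimension $d$, one could read off the affine maps with $d+1$ evaluations and then solve for a fixed point in each round. Our learner avoids these solves as well, so it saves computation even when the maps are known (Section 7).

## 5. Regret Analysis for General Deviations

### 5.1. Upper Bound

The following bound is obtained by batching the method of Zhang et al. (2024a). We include it for comparison.

**Theorem 5** *For arbitrary deviations and every integer $q\ge1$, there is a deterministic learner with at most $q$ evaluations per round and*

$$R(T)=O\big(\sqrt{T\ln K}+T^{2/3}(\ln K/q)^{1/3}\big).$$

*Proof:* Divide time into blocks of $b\le T$ rounds, and play $\mathbf y$ in the first. Two copies of Hedge take the other blocks alternately. While one plays, the other runs (2) for its next mixture with $n=qb$. In its own block it announces the uniform distribution on $\mathbf y_0,\dots,\mathbf y_{n-1}$. These points have been evaluated, so the gain of every deviation is known. There are at most $2T/b$ blocks, so the Hedge bound and (2) give

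$$R(T)\le b+2\sqrt{bT\ln K}+T/(qb).$$

Take $b=\lceil(T/(q^2\ln K))^{1/3}\rceil$. ∎

### 5.2. Lower Bound

The next theorem shows that this trade-off is optimal. It holds even if the learner schedules its evaluations freely and evaluates many points in parallel.

**Theorem 6** *Let $\ln K\le T\le Q\le T^{3/2}/\sqrt{\ln K}$ and $K\ge(8Q)^8$. There is a simplex $\mathcal X$, of dimension $O(KQ^4T^2)$, with the following property. Suppose a randomized learner evaluates at most $Q$ batches of at most $Q$ points each, and announces distributions with at most $Q$ atoms. Then there are $K$ deviations and an adversary for which*

$$\mathbb E\,R(T)\ge\frac T{128}\Big(\frac{\ln K}Q\Big)^{1/3}.$$

The proof is in Appendix D. The adversary maintains a martingale of weights on the deviations. Each step of the martingale defeats every distribution on the points evaluated so far, and the learner must then build a new long chain of evaluations.

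With $Q=qT$, Theorem 6 matches Theorem 5. For $Q>T^{3/2}/\sqrt{\ln K}$, the classical $\Omega(\sqrt{T\ln K})$ bound does so. This proves the second row of the table in Section 1.

A deterministic learner touches only finitely many points. Against such a learner, the deviations can therefore be made continuous by interpolation, and the utilities can be fixed in advance.

## 6. Connections to Related Work

The closest work is that of Greenwald et al. (2008) and Zhang et al. (2024a). The former uses power iteration for internal regret on the simplex, with a guarantee weaker than $\sqrt T$, and gives a multithreaded trade-off between time and regret. The latter introduces the expected fixed points in (2). Theorem 4 improves exponentially on the length of their inner loop for affine maps, and Theorem 6 shows that this length is optimal for general maps.

Zhang et al. (2025) compute expected fixed points in time polynomial in the dimension and logarithmic in the inverse accuracy, so high dimension is necessary in Theorem 6. Farina & Perdomo (2026) replace the fixed point by an expected variational inequality, which is again solved in every round. Dagan et al. (2024) and Peng & Rubinstein (2024) use a hierarchy of lazy learners and need no evaluations. They compete with all deviations, but their average regret decays only logarithmically in $T$.

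Several of our tools have precedents. Wang & Banerjee (2012) and Mahdavi et al. (2012) avoid projections in online convex optimization by enforcing constraints in the long run, and they bound regret and violation separately. We use this accounting in (10), for a constraint that changes with the weights. Negative movement terms are central to optimistic learning in games (Syrgkanis et al., 2015), where they concern consecutive rounds. Chen & Peng (2020) use the stability of exact stationary distributions under multiplicative changes, with a factor that depends on the dimension. Theorem 1 uses the classical tensorization of Hellinger affinity (Tsybakov, 2009), and the parent structure is the binary decomposition of Bentley & Saxe (1980).

## 7. Application to Extensive-Form Games

In games, $K$ is usually exponential. SLH can still be run whenever the partition function of Hedge is tractable, as in kernelized multiplicative weights (Farina et al., 2022).

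### 7.1. Implicit Deviation Classes

Consider a rooted acyclic graph with $m$ edges, whose internal nodes are *choice* nodes or *branch* nodes. The subgraphs below distinct children of a branch node are disjoint. A strategy $k$ follows one edge at each choice node it visits and all edges at each branch node it visits, so $K\le2^m$. Some nodes carry a label $(i,j)$. Let $\mathbf A_k$ be the sum of $\mathbf e_i\mathbf e_j^\top$ over the labelled nodes visited by $k$. Suppose that $\phi_k(\mathbf x)=\mathbf A_k\mathbf x$ maps $\mathcal X\subseteq\mathbb R^d$ into itself.

**Corollary 7** *For such a class, the learner of Theorem 4 has regret $O(\sqrt{mT}(1+\log T/\sqrt q))$. It uses $O(q(m+d))$ arithmetic and elementary-function operations per round.*

*Proof:* Let $\mathbf c_t$ be the linear part of $u_t$. By (8), $p_t(k)\propto\exp\langle\Theta_t,\mathbf A_k\rangle$, where

$$\Theta_t=\Theta_{t^-}+\eta_{h(t)}\sum_{s=t^-+1}^t\mathbf c_s\mathbf x_{s-1}^\top.$$

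Only $O(m)$ entries matter, and the sum is a difference of stored prefix sums. The partition function $Z(\Theta)=\sum_k\exp\langle\Theta,\mathbf A_k\rangle$ is computed in one pass, by adding at choice nodes, multiplying at branch nodes, and including a factor $e^{\Theta_{ij}}$ at labelled nodes. A reverse pass gives the mean matrix $\bar{\mathbf A}(\Theta)=\nabla\ln Z(\Theta)$.

For a move from $\Theta$ to $\Theta'$, put $\Theta''=(\Theta+\Theta')/2$. Then $\cos\alpha=Z(\Theta'')/\sqrt{Z(\Theta)Z(\Theta')}$. Squaring (4) shows that step $i$ multiplies by

$$a_i^2\bar{\mathbf A}(\Theta)+2a_ib_i\cos\alpha\,\bar{\mathbf A}(\Theta'')+b_i^2\bar{\mathbf A}(\Theta').$$

Thus each evaluation is replaced by $O(m+d)$ operations. ∎

### 7.2. Linear Swap Regret

Let $\mathcal X$ be the sequence-form strategy set of a player whose decision tree has $d$ nodes. Zhang et al. (2024b) prove that the linear maps $\mathcal X\to\mathcal X$ are exactly the mixtures of *untimed communication deviations*. These are the strategies of a graph of the above kind, whose nodes are pairs of tree nodes and which has $O(d^2)$ edges. Their learner computes a fixed point of a $d$-dimensional linear map in every round.

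For utilities in $[0,1]$, Corollary 7 gives linear swap regret $O(d\sqrt T\log T)$ with $O(d^2)$ operations per round, or $O(d\sqrt T)$ with $O(d^2\log^2T)$ operations. When all players use it, play converges to the set of linear correlated equilibria, and no player solves a linear system or program.

## 8. Conclusions

We have shown that affine deviations need no inner loop: one evaluation per round attains the optimal regret up to a factor $\log T$. For general deviations, we have determined the optimal trade-off between evaluations and regret. It remains open whether the factor $\log T$ is needed. Our lower bound also does not cover small $K$, nonlinear maps with a bounded Lipschitz constant, or learners that reveal only a sampled action.

## A. Proof of Theorem 1

Let $\psi=\phi_{\mathbf p_n}\circ\cdots\circ\phi_{\mathbf p_1}$ and $\psi'=\phi_{\mathbf p_{n-1}}\circ\cdots\circ\phi_{\mathbf p_0}$. Then $\mathbf z_n=\psi(\mathbf z_0)$ and $\phi_{\mathbf p_n}\circ\psi'=\psi\circ\phi_{\mathbf p_0}$. By the triangle inequality and nonexpansiveness,

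$$\begin{aligned}r(\mathbf p_n,\mathbf z_n)&\le\operatorname{dist}\big(\phi_{\mathbf p_n}(\psi(\mathbf z_0)),\phi_{\mathbf p_n}(\psi'(\mathbf z_0))\big)+\operatorname{dist}\big(\psi(\phi_{\mathbf p_0}(\mathbf z_0)),\psi(\mathbf z_0)\big)\\&\le\operatorname{dist}(\psi(\mathbf z_0),\psi'(\mathbf z_0))+r(\mathbf p_0,\mathbf z_0).\end{aligned}$$

Fix an affine $u:\mathcal X\to[0,1]$, and let $f(k_1,\dots,k_n)=u(\phi_{k_n}\circ\cdots\circ\phi_{k_1}(\mathbf z_0))\in[0,1]$. All the maps are affine, so $u(\psi(\mathbf z_0))=\mathbb E_Pf$ and $u(\psi'(\mathbf z_0))=\mathbb E_{P'}f$, where

$$P=\mathbf p_1\otimes\cdots\otimes\mathbf p_n,\qquad P'=\mathbf p_0\otimes\cdots\otimes\mathbf p_{n-1}.$$

With $\alpha_i=\angle(\mathbf p_{i-1},\mathbf p_i)$, we have $\langle\sqrt P,\sqrt{P'}\rangle=\prod_i\cos\alpha_i$. By Cauchy–Schwarz,

$$\mathbb E_Pf-\mathbb E_{P'}f\le\tfrac12\|P-P'\|_1\le\tfrac12\|\sqrt P-\sqrt{P'}\|_2\|\sqrt P+\sqrt{P'}\|_2=\Big(1-\prod_i\cos^2\alpha_i\Big)^{1/2}.$$

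Finally, $1-\prod_i\cos^2\alpha_i\le\sum_i\sin^2\alpha_i\le\sum_i\alpha_i^2$. ∎

## B. Proof of Theorem 2

**Regret of the weights.** Set $\mathbf g_t=\mathbf 0$ for $T<t\le2^{H-1}$, and extend (8) to these times. Define

$$F_h(\mathbf p,\mathbf G)=\frac1{\eta_h}\ln\sum_kp(k)e^{\eta_hG(k)}=\max_{\mathbf p'\in\Delta_K}\Big\{\langle\mathbf p',\mathbf G\rangle-\frac{\mathrm{KL}(\mathbf p'\|\mathbf p)}{\eta_h}\Big\}.$$

The maximizer is $p'(k)\propto p(k)e^{\eta_hG(k)}$. Inserting it into the maximum for $F_{h-1}$ and using (6), we get

$$F_{h-1}(\mathbf p,\mathbf G)-F_h(\mathbf p,\mathbf G)\ge\frac{\mathrm{KL}(\mathbf p'\|\mathbf p)}{\eta H}.\tag{13}$$

For $0\le h\le H-1$, partition $(0,2^{H-1}]$ into intervals $I=(a,a+2^h]$, and put $\mathbf G_I=\sum_{t\in I}\mathbf g_t$. Summing over these intervals, define

$$S_h=\sum_IF_h(\mathbf p_a,\mathbf G_I),\qquad S_h'=\sum_IF_{h-1}(\mathbf p_a,\mathbf G_I).$$

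If $h(t)=h$, then $(t^-,t]$ is one of the intervals, and the corresponding maximizer is $\mathbf p_t$. The other intervals contribute nonnegative amounts in (13). Hence

$$S_h'-S_h\ge\frac1{\eta H}\sum_{t:\,h(t)=h}\mathrm{KL}(\mathbf p_t\|\mathbf p_{t^-}).\tag{14}$$

Next, let $I=(a,a+2^{h+1}]$ be an interval of level $h+1$, with halves $I',I''$ and midpoint $t$. Then $h(t)=h$ and $t^-=a$. By (8),

$$F_h(\mathbf p_a,\mathbf G_{I'})+F_h(\mathbf p_t,\mathbf G_{I''})=F_h(\mathbf p_a,\mathbf G_I).$$

Thus $S_h=S'_{h+1}$, and (14) telescopes to $S_0'-S_{H-1}\ge V/(\eta H)$.

Since $\eta_{-1}=\eta$ and $g_t(k)\in[0,1]$, Hoeffding's lemma gives

$$S_0'\le\sum_{t=1}^T\langle\mathbf p_{t-1},\mathbf g_t\rangle+\frac{\eta T}8.$$

Since $\eta_{H-1}=\eta/2$ and $\mathbf p_0$ is uniform,

$$S_{H-1}\ge\max_k\sum_{t=1}^Tg_t(k)-\frac{2\ln K}\eta.$$

The last three inequalities prove (11).

**Constraint violation.** Let $\mathcal A(t)$ be the set of positive terms in the sequence $t,t^-,(t^-)^-,\dots$. The point $\mathbf x_t$ is obtained from $\mathbf x_0$ by concatenating the moves made at the times $s\in\mathcal A(t)$. Apply Theorem 1 once to this whole sequence. By (5),

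$$r(\mathbf p_t,\mathbf x_t)\le\frac1{\sqrt T}+\Big(\frac H\beta\sum_{s\in\mathcal A(t)}2^{-h(s)}\,\mathrm{KL}(\mathbf p_s\|\mathbf p_{s^-})\Big)^{1/2}.$$

We have $s\in\mathcal A(t)$ exactly when $s\le t<s+2^{h(s)}$, which holds for $2^{h(s)}$ values of $t$. Summing over $t<T$ and applying Cauchy–Schwarz proves (12). ∎

## C. Proof of Theorem 4

First let $q\ge6$. Put $\beta=\lfloor q/2\rfloor-2\ge q/7$ and $c=\beta+2$, so that $2c\le q$. For $0\le i\le\log_2T$, let $A_i$ be a copy of SLH tuned as in Theorem 3 for the horizon $T_i=\lfloor T/2^i\rfloor$. Initializing all copies takes at most $\sum_i\sqrt{T_i}\le4\sqrt T$ evaluations. We do this in the first $\lceil\sqrt T\rceil$ rounds while playing $\mathbf y$.

Afterwards, the copies with unfinished updates form a stack $A_0,\dots,A_{i-1}$, which is initially empty. The current round is assigned to the next copy, $A_i$. It plays its point, receives the utility, and is pushed on the stack. Before the next announcement, the learner makes $2c$ evaluations, stopping early only if the stack empties. Each evaluation serves the copy on top, and a copy is popped when its update is complete.

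Let $n_i(t)$ count the rounds up to $t$ assigned to copies of index at least $i$. Assume inductively that no copy has exceeded its horizon through round $t$. By Theorem 3, the copies of index at least $i$ have then requested at most $c\,n_i(t)$ evaluations for updates.

If a round is assigned to an index at least $i+1$, then $A_i$ was on the stack throughout the $2c$ evaluations just before it. All of these served copies of index at least $i$. Therefore

$$2c\,n_{i+1}(t+1)\le c\,n_i(t).$$

It follows that $n_i(t+1)\le T/2^i$ for all $i$. So the copy needed in round $t+1$ exists and stays within its horizon, which completes the induction.

Theorem 3 also bounds the regret of a copy that plays fewer than $T_i$ rounds, by padding with zero utilities. The regret (1) is subadditive over a partition of the rounds. Hence

$$R(T)\le\lceil\sqrt T\rceil+\sum_{i\ge0}2^{-i/2}\Big(\sqrt{T\ln K(1+2H^2/\beta)}+\sqrt T\Big),$$

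which is the claimed bound.

For $q<6$, use blocks of six rounds and play $\mathbf y$ in the first. Two learners built for $q=6$ take the other blocks alternately. The active learner repeats its point and receives one sixth of the block's total utility. Meanwhile the other learner makes its six evaluations, one per round. The regret is at most $6$ plus six times the sum of their regrets. ∎

## D. Proof of Theorem 6

We use the following lemma, where $\odot$ is the entrywise product.

**Lemma 8** *Let $\mathbf a\in\mathbb R^K$ have positive entries, let $W\subseteq\mathbb R^K$ be a subspace of dimension at most $D$, and let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^K$. Let $d$ be the $\ell_1$ distance from $\mathbf a\odot\boldsymbol\sigma$ to $W$. Then $d\le\|\mathbf a\|_1$ and*

$$\mathbb E\,d\ge\tfrac78\|\mathbf a\|_1-\sqrt{7D}\,\|\mathbf a\|_2.$$

*Proof:* The first claim holds because $\mathbf 0\in W$. A nearest point of $W$ therefore has $\ell_1$ norm at most $2\|\mathbf a\|_1$. This ball of $W$ has a net of radius $\|\mathbf a\|_1/8$ with at most $33^D$ points. For fixed $\mathbf z$, the variable $\|\mathbf a\odot\boldsymbol\sigma-\mathbf z\|_1$ has mean at least $\|\mathbf a\|_1$. It is a sum of independent terms with ranges at most $2a(k)$, so it is sub-Gaussian with variance proxy $\|\mathbf a\|_2^2$. Its expected minimum over the net is thus at least $\|\mathbf a\|_1-\|\mathbf a\|_2\sqrt{2D\ln33}$. Subtract the radius of the net and use $2\ln33<7$. ∎

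**Parameters.** Set

$$\varepsilon=\tfrac18(\ln K/Q)^{1/3},\quad M=\lceil Q^{2/3}(\ln K)^{1/3}\rceil,\quad N=2Q^2,\quad\delta=\frac1{100T},\quad B=\lceil2N^2/\delta^2\rceil.$$

The hypotheses imply

$$\varepsilon\le\tfrac18,\qquad M\le T,\qquad2Q\varepsilon\le\tfrac M4,\qquad\varepsilon^2M\le\tfrac12\ln K,\qquad\varepsilon T\ge\tfrac18\ln K\ge2.\tag{15}$$

**Deviations.** Let $\mathcal X$ be the simplex of nonnegative $B\times K$ matrices with total mass one. Partition it into finitely many cells of $\ell_1$ diameter at most $\delta$. Give each cell $C$ an independent uniform label $b(C)\in\{1,\dots,B\}$. For $\mathbf x\in C$, let $\phi_k(\mathbf x)$ be the vertex $\mathbf e_{b(C),k}$.

After each announcement, we evaluate the atoms of $\mu_t$ for the learner as one extra batch. There are then at most $Q+T\le2Q$ batches and $N$ evaluated points. A cell is *opened* by the first batch that contains one of its points. Let $\mathbf y_C$ be the first such point in that batch.

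**Adversary.** Let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M$ be independent uniform sign vectors. Define

$$w_0(k)=1/K,\qquad w_s(k)=w_{s-1}(k)(1+\varepsilon\sigma_s(k)),\qquad Z_s=\|\mathbf w_s\|_1.$$

The coordinates of $\mathbf w_s$ are independent positive martingales. We have $\mathbb EZ_s=1$ and $\mathbb E\|\mathbf w_s\|_2^2=(1+\varepsilon^2)^s/K\le K^{-1/2}$. Consequently,

$$\mathbb E\|\mathbf w_s\|_2\le\xi,\qquad\mathbb E|Z_s-1|\le\xi,\qquad\text{where }\xi=K^{-1/4}\le\frac1{64Q^2}.\tag{16}$$

Divide the rounds into $M$ consecutive stages, each of length at least $T/(2M)$. A stage ends when its last utility is revealed. In round $t$ of stage $s$, let $u_t$ be the linear function whose coefficients indicate the positive entries of

$$\mathbf D_t=\sum_kw_s(k)\,\mathbb E_{\mathbf x\sim\mu_t}[\phi_k(\mathbf x)-\mathbf x].$$

Let $\rho_t\ge0$ be the sum of these positive entries. The entries of $\mathbf D_t$ sum to zero, so

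$$3\rho_t\ge\langle\mathbf F,\mathbf D_t\rangle\qquad\text{for every }\mathbf F\in[-1,2]^{B\times K}.\tag{17}$$

Write $\gamma_t(k)=\mathbb E_{\mathbf x\sim\mu_t}[u_t(\phi_k(\mathbf x))-u_t(\mathbf x)]$, so that $\rho_t=\langle\mathbf w_s,\boldsymbol\gamma_t\rangle$. The signs of later stages are independent of $(\mathbf w_s,\boldsymbol\gamma_t)$. Hence $\mathbb E\rho_t=\mathbb E\langle\mathbf w_M,\boldsymbol\gamma_t\rangle$. Also,

$$\sum_t\langle\mathbf w_M,\boldsymbol\gamma_t\rangle\le Z_MR(T)\le R(T)+T|Z_M-1|.$$

By (16),

$$\mathbb E\,R(T)\ge\sum_{t=1}^T\mathbb E\rho_t-\frac1{64}.\tag{18}$$

**Labels cannot be anticipated.** Let $E$ be the event that the following both hold:

1. The opened cells have distinct labels.
2. For every opened $C$, the point $\mathbf y_C$ has total mass at most $\delta$ on the rows $b(C')$ of cells $C'$ opened in the same batch as $C$ or later. This includes $C'=C$.

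The utilities depend on the labels only through cells that are already open. Conditional on the history, the labels of unopened cells are therefore independent and uniform. The first property fails with probability at most $N^2/B$. For each of the at most $N^2$ pairs in the second property, $\mathbf y_C$ is chosen before $b(C')$ is revealed, so the expected mass is $1/B$. By Markov's inequality,

$$\Pr(E^c)\le\frac{N^2}B+\frac{N^2}{B\delta}\le\delta.$$

**Residual within a stage.** Fix a stage $s$, and let $L_s\ge1$ be its number of batches. Call a cell *old* if it was opened before this stage. Let $W_s\subseteq\mathbb R^K$ be spanned by $\mathbf w_{s-1}$ and by row $b(C')$ of $\mathbf y_C$, for all old $C$ and $C'$. It has dimension at most $N^2+1\le5Q^4$, and $(W_s,\mathbf w_{s-1})$ is independent of $\boldsymbol\sigma_s$.

Let $d_s$ be the $\ell_1$ distance from $\mathbf w_{s-1}\odot\boldsymbol\sigma_s$ to $W_s$. By duality, some $\mathbf v\in[-1,1]^K$ is orthogonal to $W_s$ and satisfies $\langle\mathbf v,\mathbf w_{s-1}\odot\boldsymbol\sigma_s\rangle=d_s$. Thus $\langle\mathbf v,\mathbf w_s\rangle=\varepsilon d_s$.

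On $E$, define a matrix $\mathbf F$ as follows. Row $b(C)$ equals $\mathbf v$ if $C$ is old. It is the constant $1+i/L_s$ if $C$ is opened by the $i$-th batch of the stage. All other rows are zero. This matrix is used only in the analysis, so it may depend on the whole stage.

Let $\mathbf x$ be an atom announced during the stage, and let $C$ be its cell. Then $\langle\mathbf F,\mathbf x\rangle\le\langle\mathbf F,\mathbf y_C\rangle+2\delta$. There are two cases.

- If $C$ is old, the rows of old cells contribute zero to $\langle\mathbf F,\mathbf y_C\rangle$, and the other rows contribute at most $2\delta$. Hence
$$\sum_kw_s(k)\langle\mathbf F,\phi_k(\mathbf x)-\mathbf x\rangle\ge\varepsilon d_s-4\delta Z_s.$$
- If $C$ is opened by batch $i$ of the stage, then $\langle\mathbf F,\mathbf y_C\rangle\le1+(i-1)/L_s+\delta$, while $\langle\mathbf F,\phi_k(\mathbf x)\rangle=1+i/L_s$ for all $k$. Hence
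$$\sum_kw_s(k)\langle\mathbf F,\phi_k(\mathbf x)-\mathbf x\rangle\ge Z_s/L_s-4\delta Z_s.$$

Define

$$Y_s=1-(1-d_s)_+-|1-Z_s|-\mathbf 1\{L_s>1/\varepsilon\}.$$

Then $Y_s\le1$ and $\min\{\varepsilon d_s,Z_s/L_s\}\ge\varepsilon(Y_s)_+$. Using (17) on $E$, and $\rho_t\ge0$ off $E$, we obtain for every round $t$ of the stage

$$3\rho_t\ge\varepsilon(Y_s)_+-4\delta Z_s-\mathbf 1\{E^c\}.\tag{19}$$

**Summing over stages.** Since $d_s\le Z_{s-1}$, we have $(1-d_s)_+\le|1-Z_{s-1}|+(Z_{s-1}-d_s)$. Apply Lemma 8 conditionally on the history before stage $s$, and then use (16):

$$\mathbb E(1-d_s)_++\mathbb E|1-Z_s|\le\frac18+(2+\sqrt{35}\,Q^2)\,\xi\le\frac14.$$

Because $\sum_sL_s\le2Q$, at most $2Q\varepsilon\le M/4$ stages have $L_s>1/\varepsilon$. Therefore $\sum_s\mathbb EY_s\ge M/2$. Summing (19) gives

$$3\sum_{t=1}^T\mathbb E\rho_t\ge\varepsilon\cdot\frac T{2M}\cdot\frac M2-5\delta T=\frac{\varepsilon T}4-\frac1{20}.$$

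By (18) and $\varepsilon T\ge2$,

$$\mathbb E\,R(T)\ge\frac{\varepsilon T}{12}-\frac1{60}-\frac1{64}\ge\frac{\varepsilon T}{16}=\frac T{128}\Big(\frac{\ln K}Q\Big)^{1/3}.$$

Some fixed choice of labels and signs attains at least this expectation. ∎
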